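\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{counterex}{Counter-example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}_{\beta}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof that the Smoothed Duality Gap\\ Bounds the Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
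\maketitle

\begin{abstract}
Walwil and Fercoq showed that, under a quadratic error bound, the smoothed
duality gap controls the optimality gap of an affinely constrained convex
problem. We prove this directly from the definition of the smoothed gap, by
inserting two explicit points into a supremum. No auxiliary result is used,
and the constant obtained is the best possible. It improves the constant that
their proof gives. The example showing optimality also shows that the constant
printed in their statement must be corrected. We then derive their comparisons
with the Karush--Kuhn--Tucker error and the projected duality gap from one
identity, with the same or better constants.

\medskip\noindent\textbf{Keywords} Convex optimization $\cdot$ Stopping
criteria $\cdot$ Smoothed duality gap $\cdot$ Quadratic error bound

\noindent\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 90C25
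$\cdot$ 90C46
\end{abstract}

\section{Introduction}

Suppose a primal-dual algorithm reports a small smoothed duality gap. How far
above the optimum can its objective value still be? We consider this question
for the problem
\begin{equation}\tag{$\mathcal P$}\label{P}
  \min_{x\in\X} f(x)\qquad\text{subject to}\qquad Ax=b,
\end{equation}
with $f\colon\X\to\R\cup\{+\infty\}$ proper, convex and lower semi-continuous,
$A\colon\X\to\Y$ linear, and $b\in\Y$. The Lagrangian
\[
  \Lag(x,y)=f(x)+\ip{Ax-b}{y}
\]
is supposed to have a saddle point.

The \emph{smoothed duality gap} (SDG) comes from Tran-Dinh, Fercoq and Cevher
\cite{TFC}. Its computable, self-centered form $\G$ is due to Fercoq
\cite{F23}, as is the idea of imposing a quadratic error bound on a smoothed
gap. Walwil and Fercoq \cite{WF} justified $\G$ as a stopping criterion. Their
central result \cite[Theorem~3]{WF} is that a quadratic error bound with
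constant $\eta$ implies
\begin{equation}\label{eq:goal}
  f(x)-f(x^\star)\le C\,\G(z)+\sqrt{2\beta_y}\,\|y\|\sqrt{\G(z)},
\end{equation}
where $z=(x,y)$, $x^\star$ solves \eqref{P}, and $\beta_x,\beta_y$ are the
smoothing parameters. They also compared $\G$, in both directions, with the
\emph{Karush--Kuhn--Tucker error} (KKT) and the \emph{projected duality gap}
(PDG). Later work minimizes $\G$ directly \cite{F25} and derives its quadratic
growth from metric sub-regularity \cite{AW}. We know of no proof of
\eqref{eq:goal} other than the original one.

That proof computes the supremum defining $\G$ with a proximal operator,
splits it into two other smoothed gaps, and estimates the maximizer by strong
concavity. It rests on seven auxiliary statements
\cite[Proposition~8, Lemmas~6--9, Corollaries~1--2]{WF}. All of them can be
avoided. Inequality \eqref{eq:goal} only asks for a \emph{lower} bound on a
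supremum, so the maximizer is not needed, and a point of the segment from $x$
to $x^\star$ is good enough. Restricting a proximal problem to this segment is
a classical device. It appears in the analysis of bundle methods
\cite[Lemma~7.12]{Rus}, \cite{DG} and of the proximal gradient method
\cite{Nes}. What we add is its application to \eqref{eq:goal} and the fact that
it loses nothing there.

The value of $C$ needs a comment. The statement in \cite{WF} has
$C=1+\sqrt{2\beta_x/\eta}$, whereas the proof there ends with
$C=1+2\sqrt{\beta_x/\eta}$. The first value, presumably a misprint, is false
when $\beta_x/\eta>\frac32+\sqrt2$. We find the smallest valid $C$. Our result
therefore contains the second version always, and the first version for all
parameters for which it is true. Statement numbers and constants quoted from
\cite{WF} refer to the arXiv version of March 2024; we have not compared it
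with the journal version.

\subsection{Contributions and organization}

\begin{enumerate}
\item Sections~\ref{sec:background}--\ref{sec:SDG} recall four textbook facts,
define the three measures, and write $\G$ as a minimum.
\item Section~\ref{sec:OG} proves the main theorem and shows that its constant
is optimal. It can be read right after Definition~\ref{def:SDG}, since it uses
nothing else from Sections~\ref{sec:background}--\ref{sec:SDG}.
\item Section~\ref{sec:comp} proves the six other bounds of \cite{WF}
(Theorems~2 and 4--8 there). The chief gain concerns their Theorem~8, which
bounds the PDG by the SDG. Its proof takes up Appendix~B of \cite{WF}, and we
reduce it to the discriminant of one quadratic polynomial.
\end{enumerate}

\subsection{Notations}

The spaces $\X$, $\Y$ and $\Z=\X\times\Y$ are Euclidean,
$\Z^\star=\X^\star\times\Y^\star$ is the set of saddle points, and $\imath_S$
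is the convex indicator of a set $S$. We fix
$\beta=(\beta_x,\beta_y)\in(0,+\infty)^2$, with smaller entry $\beta_{\min}$
and larger entry $\beta_{\max}$. Given $z=(x,y)$, we set
\[
  r=Ax-b,\qquad x^\star=\operatorname{Proj}_{\X^\star}(x).
\]
We always take $x\in\dom f$. Otherwise all three measures equal $+\infty$ and
there is nothing to prove.

\section{Background}\label{sec:background}

Let $f^*(v)=\sup_{u}\{\ip{u}{v}-f(u)\}$ be the conjugate of $f$. The following
facts can be found in \cite{BC}.

\begin{enumerate}
\item[(F1)] \emph{Fenchel--Young.} We have $f(u)+f^*(v)\ge\ip{u}{v}$, with
equality exactly when $v\in\partial f(u)$.
\item[(F2)] \emph{Proximal point.} For $s>0$ and $c\in\X$, the function
$f+\ip{c}{\cdot}+\frac s2\|\cdot-x\|^2$ has a minimizer $p$, and
$s(x-p)-c\in\partial f(p)$.
\item[(F3)] \emph{Projection.} If $a$ is the point of a convex set $S$ nearest
to $c$, then $\|a-c\|^2+\|v-a\|^2\le\|v-c\|^2$ for all $v\in S$.
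\item[(F4)] \emph{Descent inequality.} If $h$ has an $L$-Lipschitz gradient,
then $h(u+d)\le h(u)+\ip{\nabla h(u)}{d}+\frac L2\|d\|^2$.
\end{enumerate}

\section{Optimality measures}\label{sec:measures}

The smoothed gap is compared in \cite{WF} with the next two quantities.

\begin{definition}[KKT error]
With the convention that the distance to the empty set is $+\infty$,
\[
  \K(z)=\dist\bigl(-A^Ty,\partial f(x)\bigr)^2+\|r\|^2 .
\]
\end{definition}

\begin{definition}[Projected duality gap]
Let $a=\operatorname{Proj}_{\dom f^*}(-A^Ty)$. Then
\[
  \D(z)=\Delta(a)^2+\|a+A^Ty\|^2+\|r\|^2,
  \qquad\text{where}\quad \Delta(v)=f(x)+f^*(v)+\ip{b}{y}.
\]
As in \cite{WF}, a statement about $\D(z)$ presupposes that $a$ exists.
\end{definition}

Both measures are tied to the Fenchel--Young gap
\[
  E(v)=f(x)+f^*(v)-\ip{x}{v}.
\]
By (F1), $E$ is non-negative and vanishes on $\partial f(x)$. Expanding the
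inner products gives
\begin{equation}\label{eq:Delta}
  \Delta(v)=E(v)+\ip{x}{v+A^Ty}-\ip{r}{y}.
\end{equation}

\section{Smoothed Duality Gap}\label{sec:SDG}

\begin{definition}[Self-centered smoothed gap, \cite{F23,WF}]\label{def:SDG}
\begin{equation}\label{eq:SDG}
  \G(z)=\sup_{(x',y')\in\Z}\Bigl\{\Lag(x,y')-\Lag(x',y)
  -\frac{\beta_x}{2}\|x'-x\|^2-\frac{\beta_y}{2}\|y'-y\|^2\Bigr\}.
\end{equation}
\end{definition}

The next formula is needed only in Section~\ref{sec:comp}. It is a form of
Moreau's decomposition of envelopes \cite{Mor}. The equality at the minimizer
also occurs as an intermediate line in the proof of \cite[Lemma~14]{WF}, where
the two quadratic terms are then dropped.

\begin{lemma}\label{lem:min}
We have
\begin{equation}\label{eq:min}
  \G(z)=\min_{v\in\X}\Bigl\{E(v)+\frac{\|v+A^Ty\|^2}{2\beta_x}
  +\frac{\|r\|^2}{2\beta_y}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
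Maximizing over $y'$ in \eqref{eq:SDG} gives
$\G(z)=\sup T+\|r\|^2/(2\beta_y)$, where
\[
  T(x')=f(x)-f(x')+\ip{A^Ty}{x-x'}-\frac{\beta_x}{2}\|x-x'\|^2 .
\]
For $x'\in\dom f$ and $v\in\dom f^*$, completing the square yields
\[
  E(v)+\frac{\|v+A^Ty\|^2}{2\beta_x}-T(x')
  =\bigl[f(x')+f^*(v)-\ip{x'}{v}\bigr]
  +\frac{\|v+A^Ty-\beta_x(x-x')\|^2}{2\beta_x}.
\]
By (F1), both terms on the right are non-negative. Both vanish for $x'=p$ and
$v=\beta_x(x-p)-A^Ty$, with $p$ given by (F2) for $s=\beta_x$ and $c=A^Ty$.
\end{proof}

\section{Optimality Gap Bounds}\label{sec:OG}

\subsection{Regularity assumption}

\begin{assumption}[Quadratic error bound, Assumption~2 in \cite{WF}]
\label{ass:QEB}
For some $\eta>0$ and some region $\mathcal R\subseteq\Z$, every
$z\in\mathcal R$ satisfies $\G(z)\ge\frac\eta2\dist(z,\Z^\star)^2$.
\end{assumption}

\subsection{The main bound}

\begin{theorem}[Sharp form of Theorem~3 in \cite{WF}]\label{thm:main}
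Let Assumption~\ref{ass:QEB} hold and put $\kappa=\beta_x/\eta$. Then, for all
$z\in\mathcal R$,
\[
  f(x)-f(x^\star)\le C(\kappa)\,\G(z)+\sqrt{2\beta_y}\,\|y\|\sqrt{\G(z)},
  \qquad
  C(\kappa)=\begin{cases}1+\kappa&\text{if }\kappa\le1,\\
  2\sqrt\kappa&\text{if }\kappa\ge1.\end{cases}
\]
In particular, \eqref{eq:goal} holds with the larger constant
$1+2\sqrt{\beta_x/\eta}$.
\end{theorem}

\begin{proof}
Taking $(x',y')=(x,\,y+r/\beta_y)$ in \eqref{eq:SDG} gives
$\|r\|^2\le2\beta_y\G(z)$.

Now take $(x',y')=(x+t(x^\star-x),\,y)$ with $0<t\le1$. Since $\Lag(\cdot,y)$
is convex and $\Lag(x^\star,y)=f(x^\star)$,
\[
  \G(z)\ge t\bigl(f(x)+\ip{r}{y}-f(x^\star)\bigr)
  -t^2\,\frac{\beta_x}{2}\|x-x^\star\|^2 .
\]
As $\|x-x^\star\|\le\dist(z,\Z^\star)$, Assumption~\ref{ass:QEB} gives
$\frac{\beta_x}{2}\|x-x^\star\|^2\le\kappa\,\G(z)$. Dividing by $t$, we get
\[
  f(x)-f(x^\star)\le\Bigl(\frac1t+\kappa t\Bigr)\G(z)+\|y\|\,\|r\|.
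\]
Choose $t=\min(1,1/\sqrt\kappa)$ and insert the bound on $\|r\|$.
\end{proof}

\begin{counterex}[No smaller constant is valid]\label{ex:sharp}
Let $\X=\Y=\R$, $A=0$, $b=0$, and $f=\beta_x|\cdot|+\imath_{[-R,R]}$ with
$R>0$. Then $\Z^\star=\{0\}\times\R$. We have $\G(z)=+\infty$ for $|x|>R$,
while for $|x|\le R$,
\[
  \G(z)=\beta_x\max_{0\le s\le|x|}\Bigl(s-\frac{s^2}{2}\Bigr)
  =\begin{cases}\beta_x\bigl(|x|-x^2/2\bigr)&\text{if }|x|\le1,\\
  \beta_x/2&\text{if }|x|\ge1.\end{cases}
\]
The ratio $\G(z)/x^2$ decreases as $|x|$ grows in $(0,R]$. Hence
Assumption~\ref{ass:QEB} holds on the whole of $\Z$ with
$\eta=2\G(R,0)/R^2$. At $z=(R,0)$ the term containing $\|y\|$ vanishes, and
\begin{align*}
  R\le1:&\qquad \kappa=\frac{R}{2-R},
  &\frac{f(x)-f(x^\star)}{\G(z)}&=\frac{2}{2-R}=1+\kappa,\\
  R\ge1:&\qquad \kappa=R^2,
  &\frac{f(x)-f(x^\star)}{\G(z)}&=2R=2\sqrt\kappa .
\end{align*}
Every $\kappa>0$ arises from some $R$, so equality can occur in
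Theorem~\ref{thm:main} for all $\beta$ and $\eta$.
\end{counterex}

\begin{remark}
It follows that the printed constant $1+\sqrt{2\kappa}$ of
\cite[Theorem~3]{WF} is valid exactly when it is at least $C(\kappa)$, that is,
when $\kappa\le\frac32+\sqrt2$. For example, $\beta_x=1$ and $R=2$ give
$\eta=\frac14$, $\G(z)=\frac12$ and an optimality gap of $2$, whereas the
printed bound equals $\frac12+\sqrt2<2$.
\end{remark}

\begin{remark}
The conclusion is written in \cite{WF} for all $z\in\Z$, but the proof there
applies the error bound at $z$, so it too needs $z\in\mathcal R$. This
condition cannot be dropped. If we remove the indicator from
Counter-example~\ref{ex:sharp}, the error bound still holds for $|x|\le R$,
yet $\G$ is bounded on $\Z$ and $f$ is unbounded.
\end{remark}

\section{Comparability Bounds}\label{sec:comp}

Any point inserted into \eqref{eq:SDG} bounds $\G$ from below, and any point
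inserted into \eqref{eq:min} bounds it from above. Three of the four
comparisons need only the choice of such a point.

\subsection{SDG -- KKT bounds}

\begin{theorem}[Theorems~5 and 6 in \cite{WF}, improved]\label{thm:KKT}
We have $\G(z)\le\K(z)/(2\beta_{\min})$. If $f$ is differentiable with an
$L$-Lipschitz gradient, then also $\K(z)\le2\max(L+\beta_x,\beta_y)\,\G(z)$.
\end{theorem}

\begin{proof}
The first claim is trivial if $\partial f(x)$ is empty. Otherwise, insert into
\eqref{eq:min} the point $v\in\partial f(x)$ nearest to $-A^Ty$, for which
$E(v)=0$. For the second claim, let $q=\nabla f(x)+A^Ty$ and insert
$x'=x-q/(L+\beta_x)$ and $y'=y+r/\beta_y$ into \eqref{eq:SDG}. By (F4) applied
to $\Lag(\cdot,y)$,
\[
  \G(z)\ge\frac{\|q\|^2}{2(L+\beta_x)}+\frac{\|r\|^2}{2\beta_y}. \qedhere
\]
\end{proof}

The corresponding constants in \cite{WF} are
$\max\bigl(\frac1{\beta_x},\frac1{2\beta_y}\bigr)$ and
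$2\max\bigl(\frac{(L+\beta_x)^2}{\beta_x},\beta_y\bigr)$.

\subsection{SDG -- PDG bounds}

\begin{theorem}[Theorem~7 in \cite{WF}]\label{thm:GD}
We have $\G(z)\le(1+\|x\|+\|y\|)\sqrt{\D(z)}+\D(z)/(2\beta_{\min})$.
\end{theorem}

\begin{proof}
Inserting $v=a$ into \eqref{eq:min} gives
$\G(z)\le E(a)+\D(z)/(2\beta_{\min})$. Each of $|\Delta(a)|$, $\|a+A^Ty\|$ and
$\|r\|$ is at most $\sqrt{\D(z)}$, so \eqref{eq:Delta} gives
$E(a)\le(1+\|x\|+\|y\|)\sqrt{\D(z)}$.
\end{proof}

For the converse we keep the hypotheses of \cite[Theorem~8]{WF}. Condition (ii)
below is expressed there in orthonormal coordinates on $\dom f_2^*$, which is
equivalent. Our $L_1$ and $L_2$ are their $L_{f_1^*}$ and $L_g$.

\begin{theorem}[Theorem~8 in \cite{WF}, improved]\label{thm:DG}
Suppose that $\X=\X_1\times\X_2$, where either factor may be $\{0\}$, and that
$f^*(v)=f_1^*(v_1)+f_2^*(v_2)$, where
\begin{enumerate}
\item[(i)] $f_1^*$ is $L_1$-Lipschitz on its domain;
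\item[(ii)] $\dom f_2^*$ is a non-empty affine space, and the restriction of
$f_2^*$ to it has an $L_2$-Lipschitz gradient.
\end{enumerate}
Then
\[
  \D(z)\le\Bigl((1+\beta_xL_2)\,\G(z)
  +\bigl(\sqrt{2\beta_x}\,(\|x\|+L_1)+\sqrt{2\beta_y}\,\|y\|\bigr)
  \sqrt{\G(z)}\Bigr)^2+2\beta_{\max}\G(z).
\]
\end{theorem}

\begin{proof}
Let $v$ attain the minimum in \eqref{eq:min} and put $\rho=\|v+A^Ty\|$. Thus
$\G(z)$ is a sum of three non-negative terms:
\begin{equation}\label{eq:three}
  \G(z)=E(v)+\frac{\rho^2}{2\beta_x}+\frac{\|r\|^2}{2\beta_y}.
\end{equation}
By (F3), $\|a+A^Ty\|\le\rho$ and $\|a-v\|\le\rho$. The last two terms of
$\D(z)$ therefore add up to at most $2\beta_{\max}\G(z)$.

To bound $|\Delta(a)|$, we pass from $v$ to $a$ through $w=(v_1,a_2)$. Both
steps have length at most $\rho$. Also $\|w+A^Ty\|\le\rho$, because $a_2$ is
the point of $\dom f_2^*$ nearest to $-(A^Ty)_2$. Along $v+s(w-v)$ only the
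second block moves, and it stays in $\dom f_2^*$. So (ii) and (F4) provide a
slope $\delta\in\R$ such that
\[
  0\le E\bigl(v+s(w-v)\bigr)\le E(v)+\delta s+\frac{L_2\rho^2}{2}s^2
  \qquad\text{for all }s\in\R .
\]
The polynomial on the right is non-negative, so its discriminant is not
positive. Hence
$\delta\le\sqrt{2L_2\rho^2E(v)}\le\beta_xL_2E(v)+\rho^2/(2\beta_x)$, and
$s=1$ gives
\[
  0\le E(w)\le(1+\beta_xL_2)\Bigl(E(v)+\frac{\rho^2}{2\beta_x}\Bigr)
  \le(1+\beta_xL_2)\,\G(z).
\]
Using (i), and then \eqref{eq:Delta} at $w$, we obtain
\[
  |\Delta(a)|\le|\Delta(w)|+L_1\rho
  \le(1+\beta_xL_2)\,\G(z)+(\|x\|+L_1)\rho+\|y\|\,\|r\|.
\]
Finally, $\rho\le\sqrt{2\beta_x\G(z)}$ and $\|r\|\le\sqrt{2\beta_y\G(z)}$ by
\eqref{eq:three}.
\end{proof}

\begin{remark}
The bound in \cite[Theorem~8]{WF} has $3+\beta_xL_2$ in place of
$1+\beta_xL_2$, and $2\|x\|$ in place of $\|x\|$. The case $\X_2=\{0\}$,
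$L_2=0$ of Theorem~\ref{thm:DG} is \cite[Proposition~9]{WF}, which needs a
separate proof there.
\end{remark}

\subsection{Back to the optimality gap}

For completeness we include the two remaining bounds. Their proofs in \cite{WF}
are already short, and we only merge them.

\begin{corollary}[Theorems~2 and 4 in \cite{WF}]
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that
$\dist(-A^Ty,\partial f(x))+\|r\|\ge\gamma\|x-x^\star\|$ with $\gamma>0$, as is
the case under metric sub-regularity \cite[Assumption~1]{WF}. Then
\[
  f(x)-f(x^\star)\le\frac2\gamma\K(z)+\|y\|\sqrt{\K(z)}.
\]
\item[(b)] Under Assumption~\ref{ass:QEB}, for all $z\in\mathcal R$,
\[
  f(x)-f(x^\star)\le\Biggl(1+\|x\|+\sqrt{\frac2\eta}
  \sqrt{(1+\|x\|+\|y\|)\sqrt{\D(z)}+\frac{\D(z)}{2\beta_{\min}}}\Biggr)
  \sqrt{\D(z)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By (F1) at $x^\star$, the equation $Ax^\star=b$, and \eqref{eq:Delta}, every
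$v$ satisfies
\[
  f(x)-f(x^\star)\le\Delta(v)-\ip{x^\star}{v+A^Ty}
  =E(v)+\ip{x-x^\star}{v+A^Ty}-\ip{r}{y}.
\]
For (a), we may assume $\K(z)<+\infty$. In the last expression, take the point
$v\in\partial f(x)$ nearest to $-A^Ty$ and use
$\|x-x^\star\|\le2\sqrt{\K(z)}/\gamma$. For (b), take $v=a$ in the middle
expression, which is then at most $(1+\|x^\star\|)\sqrt{\D(z)}$. Conclude with
$\|x^\star\|\le\|x\|+\sqrt{2\G(z)/\eta}$ and Theorem~\ref{thm:GD}.
\end{proof}

\section{Conclusion and Perspectives}

The bounds of Walwil and Fercoq have two elementary sources:
\begin{itemize}
\item Convexity along the segment $[x,x^\star]$ gives the main theorem, with
its optimal constant.
\item The expression of $\G$ as both a supremum and a minimum gives the
comparisons with the other measures.
\end{itemize}
We have proved optimality only for the coefficient $C(\kappa)$ in
Theorem~\ref{thm:main}. What are the best constants in Theorems~\ref{thm:GD}
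and \ref{thm:DG}?

\begin{thebibliography}{99}

\bibitem{AW} N.~S. Aybat, J.~Wang: Restarted accelerated primal-dual algorithms
with adaptive stepsizes for convex nonlinear conic programs. arXiv:2605.29291
(2026).

\bibitem{BC} H.~H. Bauschke, P.~L. Combettes: \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd edn. Springer (2017).

\bibitem{DG} M.~D\'iaz, B.~Grimmer: Optimal convergence rates for the proximal
bundle method. SIAM J. Optim. \textbf{33} (2023). arXiv:2105.07874.

\bibitem{F23} O.~Fercoq: Quadratic error bound of the smoothed gap and the
restarted averaged primal-dual hybrid gradient. Open J. Math. Optim.
\textbf{4}, article~6 (2023).

\bibitem{F25} O.~Fercoq: Proximal gradient descent on the smoothed duality gap
to solve saddle point problems. arXiv:2511.03442 (2025).

\bibitem{Mor} J.-J. Moreau: Proximit\'e et dualit\'e dans un espace hilbertien.
Bull. Soc. Math. France \textbf{93}, 273--299 (1965).

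\bibitem{Nes} Yu.~Nesterov: Gradient methods for minimizing composite
functions. Math. Program. \textbf{140}, 125--161 (2013).

\bibitem{Rus} A.~Ruszczy\'nski: \emph{Nonlinear Optimization}. Princeton
University Press (2006).

\bibitem{TFC} Q.~Tran-Dinh, O.~Fercoq, V.~Cevher: A smooth primal-dual
optimization framework for nonsmooth composite convex minimization. SIAM J.
Optim. \textbf{28}, 96--134 (2018).

\bibitem{WF} I.~Walwil, O.~Fercoq: The smoothed duality gap as a stopping
criterion. arXiv:2403.12579 (March 2024). Journal version: Math. Program.
Comput. (2025).

\end{thebibliography}
\end{document}
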